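\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\ep}{\varepsilon}
\newcommand{\bU}{\overline U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Optimal \textit{Wolbachia} releases over long horizons in an egg--adult model: threshold, constant rate and a cascade of bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Releases of \textit{Wolbachia}-infected mosquitoes can replace a wild \textit{Aedes} population by one that transmits arboviruses poorly. We study the optimal release problem posed by Almeida, Duprez, Privat and Vauchelet for a model with eggs and adults, in which a stock $C$ is released at a bounded rate during a time $T$. We assume bistability and imperfect cytoplasmic incompatibility, and we take $T$ large.

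We prove the threshold that these authors observed numerically. Below the least stock that can achieve replacement, everything is released at the end. Above it, releases start immediately, and we determine the optimal cost up to a bounded factor. For large stocks, however, the optimal protocol is not the single block known from the scalar model. Suppose that the release capacity allows replacement, that $C$ exceeds a second constant, and that $C/T$ stays away from the maximal rate. Then every optimal control is singular and almost constant outside two layers of length $O(\log T)$. The final layer contains at least a constant times $T/\log(2+T/C)$ separate bursts at the maximal rate. The number of switchings is therefore unbounded as $T$ grows, even for a fixed stock.
\end{abstract}

\section{Introduction}

Dengue, chikungunya and Zika are carried by \textit{Aedes} mosquitoes, and much of the effort against these diseases is aimed at the vector. Some strains of the bacterium \textit{Wolbachia} make the mosquitoes poor transmitters \cite{Walker}. They also cause \textit{cytoplasmic incompatibility}: most eggs of an uninfected female fail when the father is infected. The infection thus spreads by itself once it is frequent enough, and releases of infected adults can replace the wild population. Since the insects have to be reared, one wants to know how a given stock is best distributed in time.

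Almeida, Duprez, Privat and Vauchelet \cite{ADPV} posed this question for a model with egg and adult compartments. The release rate is at most $\bU$, the stock is $C$, and one minimizes the distance to the invaded state at a time $T$. They proved that an optimal control exists and expected it to use the whole stock. Their simulations suggested a threshold: small stocks are released late and large ones early.

To our knowledge, rigorous descriptions of the optimal replacement protocol concern scalar reductions. In the limit of large fecundity, Almeida, Privat, Strugarek and Vauchelet \cite{APSV} showed that it is a single block at the maximal rate, generically placed at one end of the time interval. Cost--time criteria are treated in \cite{ABDP}, and impulsive releases in a seasonal environment in \cite{NNV}. For the sterile insect technique, singular arcs occur in a reduced model \cite{ADPV2}.

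In this paper we treat the four-dimensional problem of \cite{ADPV} itself, for large $T$, under bistability and imperfect incompatibility. The threshold does exist (Theorem \ref{th:threshold}), but it governs only a bounded part of the stock. The rest is spread at a constant rate over the whole horizon, and the optimal cost has an explicit exponent (Theorem \ref{th:turnpike}). Our main result, Theorem \ref{th:cascade}, concerns large stocks with $C/T$ bounded away from $\bU$. Every optimal control then has a long singular arc followed by a cascade of bursts. There are at least of order $T/\log T$ bursts for a fixed stock, and of order $T$ for a stock proportional to $T$.

The cascade is related to Fuller's phenomenon \cite{Fuller,ZB}, the accumulation of switchings at the end of a singular arc of order two. Ledzewicz and Sch\"attler \cite{LS} showed that an added compartment can produce such arcs in biomedical models, and regularizations of chattering are studied in \cite{CGPT}. Here the singular arc has order \emph{one}, so the classical junction theorems predict no chattering. The arc degenerates to order two as the wild population dies out. The main difficulty is to prove that every global minimizer is affected by this degeneration.

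Several of our tools have antecedents. The order structure of \textit{Wolbachia} models is used in \cite{BACS,APSV}. Our lower bound on the cost is in the spirit of the geometric mean inequality of \cite{CGP}. The turnpike estimate uses Rockafellar's monotonicity argument for convex Hamiltonian systems \cite{Rock}; see also \cite{TZ}. The proof that the switching function vanishes identically is inspired by energy methods for compact support \cite{Bernis}.

Section \ref{sec:model} recalls the model, and Section \ref{sec:optim} states the results. Section \ref{sec:field} evaluates the exponent for field parameters, and Section \ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Mathematical modelling}\label{sec:model}

\subsection{Eggs, adults and \textit{Wolbachia}}

Let $E_u,F_u$ be the densities of uninfected eggs and females, and $E_i,F_i$ the infected ones. Males are as numerous as females. We measure densities, stocks and rates in units of the carrying capacity $K$. With $X=(E_u,F_u,E_i,F_i)$ and a release rate $u$, the model of \cite{ADPV} is
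\begin{equation}\label{eq:model}
\left\{\begin{aligned}
E_u'&=\beta zqF_u-aE_u, & F_u'&=bE_u-dF_u,\\
E_i'&=kzF_i-aE_i, & F_i'&=bE_i-DF_i+u,
\end{aligned}\right.
\end{equation}
where
$$
z=1-E_u-E_i,\qquad q=\sigma+s_h\frac{F_u}{F_u+F_i},\qquad \sigma=1-s_h .
$$
Here $z$ is the free fraction of the breeding sites and $s_h$ is the level of incompatibility. In the notation of \cite{ADPV}, the positive rates are $\beta=\beta_E$, $a=\tau_E+\delta_E$, $b=\beta_F/2$ and $d=\delta_F$, while $k=\eta\beta$ and $D=\delta d$. We assume throughout that
\begin{equation}\label{H}
0<\eta<1<\delta,\qquad kb>aD,\qquad 0<\sigma<\eta/\delta .\tag{H}
\end{equation}
The second condition makes the infected population viable. The third one combines imperfect incompatibility with the usual bistability condition \cite[Lemma 1]{APSV}. We use it in place of the condition involving $K$ in \cite[Lemma 2]{ADPV}, since $K$ scales out of the problem.

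Set $z_0=aD/(kb)$. When $u=0$, the wild and the invaded equilibria are
$$
X_W=\Big(1-\frac{ad}{\beta b}\Big)\Big(1,\frac bd,0,0\Big),\qquad
X_I=(0,0,E_i^*,F_i^*)=(1-z_0)\Big(0,0,1,\frac bD\Big).
$$
Both are linearly stable under \eqref{H}. We always start from $X(0)=X_W$.

\subsection{Decay under a constant release}

Put $\Delta=a-d$, $B=\sigma\beta b$ and
$$
G(h)=\frac{aD}{k}(e^h-1)-b(1-e^{-h}).
$$
This function is strictly convex, with zeros $0$ and $h_0=-\log z_0$. For $c\geq0$, let $h_c\geq h_0$ solve $G(h_c)=c$. In an invaded habitat receiving releases at rate $c$, the free fraction settles at $e^{-h_c}$. A residual wild population then decays at the rate
\begin{equation}\label{eq:mu}
\mu(c)=\frac12\Big(a+d-\sqrt{\Delta^2+4Be^{-h_c}}\Big).
\end{equation}
One has $(a-\mu)(d-\mu)=Be^{-h_c}$ and $\mu<\min(a,d)$. Moreover $\mu(0)>0$ by \eqref{H}. The map $c\mapsto h_c$ is increasing and concave, and the right-hand side of \eqref{eq:mu} has a positive first and a negative second derivative in $h_c$. Hence $\mu'>0$ and $\mu''<0$.

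\section{The optimisation problem over long horizons}\label{sec:optim}

For $0<C<\bU T$, the problem of \cite{ADPV} is
\begin{equation}\label{P}
J^*=\min\Big\{J(u):\ 0\leq u\leq\bU,\ \int_0^Tu\,dt\leq C\Big\},\tag{P}
\end{equation}
where
$$
J(u)=\tfrac12\Big(E_u(T)^2+F_u(T)^2+(E_i^*-E_i(T))_+^2+(F_i^*-F_i(T))_+^2\Big).
$$
Minimizers exist by weak-$*$ compactness, as in \cite[Appendix C]{ADPV}. Let $f$ be the vector field of \eqref{eq:model} with $u=0$. The adjoint state $p$ solves $-p'=Df(X)^\top p$, and $p(T)$ is a positive multiple of the gradient of the cost at $X(T)$.

\begin{proposition}\label{prop:pmp}
Assume \eqref{H}. Every solution $u$ of \eqref{P} satisfies $\int_0^Tu=C$. There is $\lambda>0$ such that, with $\psi=\lambda+p_{F_i}$,
\begin{equation}\label{eq:pmp}
u=0\ \text{ a.e. on }\{\psi>0\},\qquad u=\bU\ \text{ a.e. on }\{\psi<0\}.
\end{equation}
\end{proposition}

\subsection{The threshold}

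The least stock for replacement is
$$
C_1=\inf\Big\{\int_0^\infty u\,dt:\ 0\leq u\leq\bU,\ \lim_{t\to\infty}F_u(t)=0\Big\}.
$$

\begin{theorem}\label{th:threshold}
Assume \eqref{H}. Then $C_1>0$, and $C_1<\infty$ if $\bU\geq\delta b/\eta$.
\begin{itemize}
\item[(i)] Let $0<C<C_1$. There is $L$ such that, for all large $T$, every optimal control vanishes a.e. on $[0,T-L]$.
\item[(ii)] Let $C_1<C_0<\infty$. There are $L,\gamma,T_0>0$ such that, for $T\geq T_0$ and $C_0\leq C<\bU T$, every optimal control equals $\bU$ a.e. on $[0,\gamma]$ and satisfies $\int_0^Lu\geq C_1$.
\end{itemize}
\end{theorem}

\subsection{The optimal cost and the constant rate}

\begin{theorem}\label{th:turnpike}
Assume \eqref{H} and let $C_1<C_0<\infty$. There are $M,\gamma,T_0>0$ such that the following holds for $T\geq T_0$ and $C_0\leq C<\bU T$.
\begin{itemize}
\item[(i)] $\big|\log J^*+2T\mu(C/T)\big|\leq M$.
\item[(ii)] For every optimal control $u$ there is $c\in[0,\bU]$ with $|cT-C|\leq M$ and
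$$
\Big|\int_s^t(u-c)\Big|\leq M\big(e^{-\gamma s}+e^{-\gamma(T-t)}\big),\qquad 0\leq s\leq t\leq T .
$$
\item[(iii)] If an admissible control $u$ equals $\bU$ on $n$ intervals and $0$ elsewhere, then
$$
J(u)\geq J^*\exp\big(\gamma C(\bU-C/T)-M(n+1)\big).
$$
\end{itemize}
\end{theorem}

Thus all but a bounded part of the stock is spread over the horizon. When $C/T$ stays away from $\bU$, a single block loses a factor that is exponential in $C$.

\subsection{The singular arc and the final cascade}

\begin{theorem}\label{th:cascade}
Assume \eqref{H} and $C_1<\infty$. There is $C_2>C_1$ with the following property. For every $c_0\in(0,\bU)$ there are $L,M,\gamma,T_0>0$ such that, whenever
$$
T\geq T_0\qquad\text{and}\qquad C_2\leq C\leq c_0T,
$$
every optimal control $u$, with its rate $c$ from Theorem \ref{th:turnpike}, behaves as follows.
\begin{itemize}
\item[(i)] On $[L\log T,\,T-L\log T]$ one has $\psi\equiv0$ and, almost everywhere,
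$$
0<c/2\leq u<\bU,\qquad |u(t)-c|\leq M\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big).
$$
\item[(ii)] The interval $[T-L\log T,\,T]$ contains at least
$$
\frac{\gamma\,T}{\log(4\bU T/C)}
$$
disjoint nontrivial intervals on which $u=\bU$ a.e. Any two of them are separated by a nontrivial interval on which $u=0$ a.e.
\end{itemize}
\end{theorem}

The mechanism is the following. Released mosquitoes act on the wild type in two ways. They mate with it, which has an immediate effect proportional to the wild density. They also lay eggs that occupy the breeding sites, and this effect passes through one more compartment. The first effect makes the singular arc of order one, but it is exponentially small in $T$ near the final time. The second effect alone would give an arc of order two. The exit from the arc therefore shows Fuller-type oscillations over a range of time scales from $e^{-\gamma T}$ up to a power of $C/T$.

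\section{Illustration with field parameters}\label{sec:field}

The values used in \cite{ADPV} are $\beta=10$, $a=0.08$, $b=0.005$ and $d=0.04$, with time in days, together with $\eta=0.95$, $\delta=1.25$ and $s_h=0.9951$. They satisfy \eqref{H}, since $kb=0.0475>aD=0.004$ and $\sigma=0.0049<0.76$. Formula \eqref{eq:mu} gives $\mu(0)\approx0.0395$, while $\mu(c)\to0.04$ as $c\to\infty$. With such a high level of incompatibility, the constant release improves the decay rate only slightly. With $s_h=0.9$, as in \cite{APSV}, one finds $\mu(0)\approx0.0313$ and the same limit, so the possible gain is much larger.

\section{Discussion and conclusion}\label{sec:disc}

Over long horizons, the early/late alternative of the scalar model survives in the egg--adult model, but the single block does not. For a large stock, the optimal protocol consists of an initial push, a long release at an almost constant rate, and a cascade of bursts. For such a stock, no bound on the number of switchings can be uniform in $T$. This matters for numerical methods that prescribe the switching structure in advance.

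The cascade itself is of little practical use. The proof of Theorem \ref{th:turnpike} shows that an initial push, a constant rate and one final boost are optimal up to a bounded factor. Moreover, the bursts occur when the wild population is exponentially small. They reflect the choice of a terminal least-squares cost in a deterministic model.

Our constants are not explicit, so we make no claim about the horizon of $90$ days simulated in \cite{ADPV}. We do not treat the cases $C=C_1$ and $s_h=1$. We prove neither uniqueness of the optimal control nor an upper bound on the number of bursts.

\appendix

\section{Preliminary estimates and proof of Proposition \ref{prop:pmp}}

In the proofs, $\gamma$ and $M$ are positive constants that may change from line to line. They depend on the biological parameters, on $\bU$, and on the quantity fixed in the statement being proved ($C$ in Theorem \ref{th:threshold}(i), otherwise $C_0$ or $c_0$). They never depend on $T$ or on the control. The symbol $O(\cdot)$ has the same uniformity, and $T$ is as large as needed.

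Let $\Sigma=\operatorname{diag}(-1,-1,1,1)$, and write $X\preceq Y$ if $\Sigma(Y-X)\geq0$. On the convex set $\{X\geq0,\ z\geq0,\ F_u+F_i>0\}$, the matrix $\Sigma\,Df\,\Sigma$ is \emph{cooperative}: its off-diagonal entries are nonnegative. It is irreducible when $z,F_u,F_i>0$. Solutions are therefore nondecreasing for $\preceq$ with respect to the initial state and to $u$.

Let $\cK$ be the closure of the set of states reachable from $X_W$ with $0\leq u\leq\bU$. It is invariant under all such controls.

\begin{lemma}\label{lem:bounds}
The set $\cK$ is compact, and on it $z\geq\gamma$, $F_u+F_i\geq\gamma$ and $\gamma F_u\leq E_u\leq MF_u$.
\end{lemma}

\begin{proof}
We have $z\geq0$, $F_u\leq b/d$ and $F_i\leq(b+\bU)/D$. Hence $z'\geq a-Mz$, which bounds $z$ from below. The function $w=\log(E_u/F_u)$ satisfies $w'=\beta zqe^{-w}-be^w-\Delta$ with $\gamma\leq\beta zq\leq M$, so it is bounded.

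Choose $\theta\in(D/k,b/a)$. Since $qF_u\geq F_u-F_i$,
\begin{align*}
(\theta E_u+F_u)'&\geq(b-a\theta)E_u+(\theta\beta z-d)F_u-\theta\beta F_i,\\
(\theta E_i+F_i)'&\geq(b-a\theta)E_i+(\theta kz-D)F_i.
\end{align*}
For $\Lambda$ large, $\theta E_u+F_u+\Lambda(\theta E_i+F_i)$ is thus nondecreasing whenever it is small. So it is bounded below. It follows that $(F_u+F_i)'\geq\gamma-M(F_u+F_i)$, which concludes the proof.
\end{proof}

Let $\cB_W,\cB_I\subset\cK$ be the basins of $X_W,X_I$ for $u=0$. They are relatively open. When one population is absent, \eqref{eq:model} is a planar cooperative logistic system whose nonzero solutions tend to its positive equilibrium. Hence $\cK\cap\{F_u=0\}\subset\cB_I$ and $\cK\cap\{E_i=F_i=0\}\subset\cB_W$.

\begin{lemma}\label{lem:decay}
There are $e_0\in(0,F_u(0))$ and $M,\gamma>0$ such that $F_u(\tau)\leq e_0$ implies $X(\tau)\in\cB_I$ and the following, for any control.
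\begin{itemize}
\item[(a)] For $t\geq\tau$, $\ E_u+F_u+(E_i^*-E_i)_++(F_i^*-F_i)_+\leq Me^{-\gamma(t-\tau)}$.
\item[(b)] If $\int_\tau^{T-1}e^{-M(T-t)}u\,dt\geq Me^{-\gamma(T-\tau)}$, then $E_i(T)\geq E_i^*$ and $F_i(T)\geq F_i^*$.
\end{itemize}
\end{lemma}

\begin{proof}
For small $e_0$, the compact set $\cK\cap\{F_u\leq e_0\}$ lies in $\cB_I$. The solution $\tilde X$ issued from $X(\tau)$ without releases therefore tends to $X_I$ exponentially, uniformly on this set. Since $X\succeq\tilde X$, we get (a).

The vector $\Sigma(X-\tilde X)$ solves a linear cooperative system with bounded coefficients and source $u$ in the last component. The coefficient through which $F_i$ acts on $E_i$ is at least $\gamma$. So $E_i-\tilde E_i$ and $F_i-\tilde F_i$ are at least $\gamma\int_\tau^{T-1}e^{-M(T-t)}u\,dt$ at time $T$. This gives (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pmp}]
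Up to a positive factor, the derivative of $J$ at $u$ is $\tilde u\mapsto\int_0^Tp_{F_i}\tilde u$. The multiplier rule (Pontryagin's principle \cite{LM}) gives \eqref{eq:pmp}, with $\lambda\geq0$ and $\lambda(C-\int u)=0$. The vector $\pi=-\Sigma p$ solves a backward cooperative system with $\pi(T)\geq0$. Hence $\pi\geq0$, $-\pi_l'\geq-M\pi_l$ for $l=1,\dots,4$, and
\begin{equation}\label{eq:pi}
-\pi_4'\geq-M\pi_4+\gamma\pi_3+\gamma F_u^2\pi_1 .
\end{equation}
As $\pi_1(T)>0$, we get $p_{F_i}=-\pi_4<0$ on $[0,T)$. If $\lambda=0$, then $u\equiv\bU$, which is not admissible.
\end{proof}

\section{Proof of Theorem \ref{th:threshold}(i)}

\paragraph{Bounds on $C_1$.}
A control with small integral keeps $X$ close to the stable state $X_W$, so $C_1>0$. If $u\equiv\bU\geq\delta b/\eta$, then $\liminf F_i\geq\bU/D$ and $z'\leq a(1-z)-kzF_i$. Hence
$$
\limsup z\leq\frac{aD}{aD+k\bU}<\frac{ad}{\beta b},
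$$
and $F_u\to0$. By Lemma \ref{lem:decay}, the release can be stopped after a finite time, so $C_1<\infty$.

\paragraph{The separating set.}
The set $\mathcal S=\cK\setminus(\cB_W\cup\cB_I)$ is compact and forward invariant for $u=0$. Both populations are present on it, so the flow is strongly monotone there. We claim that $\mathcal S$ contains no totally ordered arc.

An equilibrium with both populations present has $z=z_0$ and $q=\eta/\delta$. These conditions determine a unique point $X_C$. The vector $\zeta=(-d/b,-1,d/b,d/D)$ has $\Sigma\zeta>0$ in every component. The first component of $\Sigma Df(X_C)\zeta$ is positive, and the others vanish. By irreducibility, the Perron eigenvalue of $\Sigma Df(X_C)\Sigma$ is positive. Two distinct ordered orbits thus cannot both converge to $X_C$: their difference, paired with the left Perron vector, would eventually grow.

We now use a theorem of Hirsch \cite[Section 1]{HS}. For a strongly monotone semiflow with precompact orbits, all but countably many points of a totally ordered arc have an $\omega$-limit set made of equilibria. In $\mathcal S$, such points converge to $X_C$. The claim follows.

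\paragraph{Subcritical stocks.}
Let $C<C_1$, and let $\cK_C$ be the closure of the set of states reachable with $\int u\leq C$. We show that $\cK_C\subset\cB_W$.

For $Y\in\cK_C$, let $Y^e$ be the state reached from $Y$ after one unit of time with $u\equiv e$. Take $e\geq0$ in a small interval on which $e<\min(\bU,C_1-C)$. Since $\cB_I$ is open, the definition of $C_1$ gives $Y^e\notin\cB_I$. Suppose that $Y^e\in\cB_W$ for some $e$. Since $Y^0\preceq Y^e$, the infected components of the orbit of $Y$ tend to $0$, and $Y\in\cB_W$. Otherwise the points $Y^e$ form a totally ordered arc in $\mathcal S$, which is impossible.

Choose a neighbourhood $\mathcal N$ of $X_W$ on which $Df$ is uniformly contracting for a fixed norm. By compactness of $\cK_C$, there are $\ell,e>0$ such that $\int_{t-2\ell}^tu\leq e$ implies $X\in\mathcal N$ on $[t-\ell,t]$. The total time spent outside $\mathcal N$ is therefore bounded. Taking $p(T)$ equal to the gradient of the cost, we get $|p(t)|\leq Me^{-\gamma(T-t)}$.

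On $\cK_C$ we have $F_u>e_0$. By \eqref{eq:pi}, $\pi_4\geq\gamma$ on $[T-C/\bU-2,\,T-1]$. The control cannot equal $\bU$ throughout this interval, so $\lambda\geq\gamma$. Hence $\psi>0$ as soon as $T-t$ exceeds a constant. \qed

\section{Proof of Theorems \ref{th:turnpike} and \ref{th:threshold}(ii)}\label{app:turnpike}

\paragraph{Logarithmic variables.}
Put $h=-\log z$, $v=F_i$, $w=\log(E_u/F_u)$, $\ep=F_u$ and $\xi=\log\ep$. By Lemma \ref{lem:bounds}, $x=(h,v,w)$ is bounded and $\ep+v\geq\gamma$. With $q=\sigma+s_h\ep/(\ep+v)$, the system becomes
\begin{equation}\label{eq:log}
\left\{\begin{aligned}
h'&=kv-a(e^h-1)+\beta\ep q,\\
v'&=b(1-e^{-h})-Dv-b\ep e^w+u,\\
w'&=\beta qe^{-h-w}-be^w-\Delta,\\
\xi'&=be^w-d.
\end{aligned}\right.
\end{equation}
Thus $x'=f_0(x)+u\,e_v+\ep\mathcal R(x,\ep)$, where $e_v$ is the unit vector in the direction of $v$, $\mathcal R$ is smooth, and $f_0$ is obtained by setting $\ep=u=0$.

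For $c\in[0,\bU]$, define $x_c=(h_c,v_c,w_c)$ by $kv_c=a(e^{h_c}-1)$ and $be^{w_c}=d-\mu(c)$. Then $f_0(x_c)+ce_v=0$. With $\mu=\mu(c)$, set
$$
\alpha=\frac{d-\mu}{a+d-2\mu},\qquad \theta=\alpha(a-\mu)=(1-\alpha)(d-\mu)=\mu'(c)G'(h_c).
$$

Let $\tau$ be the first time at which $F_u=e_0$, with $\tau=T$ if there is none. For $t\geq\tau$, Lemma \ref{lem:decay} gives $\ep\leq Me^{-\gamma(t-\tau)}$ and $h\geq h_0-Me^{-\gamma(t-\tau)}$. The matrix $Df_0$ is block triangular, with diagonal blocks
$$
N(h)=\begin{pmatrix}-ae^h&k\\ be^{-h}&-D\end{pmatrix}
\qquad\text{and}\qquad -\sigma\beta e^{-h-w}-be^w\leq-\gamma .
$$
Since $\det N(h_0)=kb-aD>0$, the matrix $N(h_-)$ is Hurwitz for some $h_-<h_0$. Also $N(h)\leq N(h_-)$ entrywise for $h\geq h_-$. This proves the following property.
\begin{itemize}
\item[(S)] If $\tau\leq M$, the propagator of $Df_0(x(t))$ from $s$ to $t\geq s$ is $O(e^{-\gamma(t-s)})$. The same holds for the average of $Df_0$ over the segment $[x_c,x(t)]$.
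\end{itemize}

\paragraph{Lower bound on the cost.}
Fix any $c\in[0,\bU]$. Using $q\geq\sigma$, $e^y\geq1+y$ and the convexity of $G$, we obtain
\begin{align*}
(\xi+\alpha w)'&\geq-\mu(c)+\theta\big(e^{-(h-h_c)-(w-w_c)}+e^{w-w_c}-2\big)\\
&\geq-\mu(c)-\theta(h-h_c)\ \geq\ -\mu(c)-\mu'(c)\big(G(h)-c\big).
\end{align*}
Moreover $(v+Dh/k)'=u-G(h)+O(\ep)$. Hence, for $\tau\leq s\leq t\leq T$,
\begin{equation}\label{eq:calib}
\xi(t)-\xi(s)\geq-\mu(c)(t-s)-\mu'(c)\int_s^t(u-c)-M .
\end{equation}
Take $c=C/T$. Then $\int_\tau^T(u-c)\leq c\tau$, and $\mu(c)-c\mu'(c)\geq\mu(0)$ by concavity. Since $\xi(\tau)\geq\log e_0$, every admissible control satisfies
\begin{equation}\label{eq:lower}
\log J(u)\geq2\xi(T)-M\geq-2T\mu(C/T)+2\mu(0)\tau-M .
\end{equation}

\paragraph{Upper bound on the cost.}
Fix a control on a bounded interval $[0,\ell]$, of mass $m_0<C_0$, such that $F_u(\ell)\leq e_0$. Let $e=\min(\bU,C_0-m_0)$ and $c'=(C-m_0-e)/T$. Continue this control by the constant $c'$. By (S), $x-x_{c'}$ decays exponentially, so $\xi(T)=-\mu(c')T+O(1)$.

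Now raise the control to $\max(c',e)$ on $[T-2,T-1]$. It remains admissible and the wild population decreases. By Lemma \ref{lem:decay}(b), the two positive parts in $J$ vanish. Since $|c'-C/T|\leq M/T$, we get $\log J^*\leq-2T\mu(C/T)+M$. With \eqref{eq:lower}, this proves Theorem \ref{th:turnpike}(i).

For (iii), apply \eqref{eq:calib} with $c=0$ or $c=\bU$ on each interval of $[\tau,T]$ on which $u$ is constant. This gives
$$
\xi(T)\geq-\mu(0)T-\big(\mu(\bU)-\mu(0)\big)C/\bU-M(n+1).
$$
The claim follows from (i) and $\mu''\leq-\gamma$.

From now on $u$ is optimal. By \eqref{eq:lower}, $\tau\leq M$. As $X(\tau)\in\cB_I$, we have $\int_0^\tau u\geq C_1$. Since $\xi'\geq-d$, we also have
\begin{equation}\label{eq:eps}
\gamma e^{-dt}\leq\ep(t)\leq Me^{-\gamma t}.
\end{equation}

\paragraph{Bounds on the adjoint state.}
In the variables \eqref{eq:log}, the adjoint state is
$$
p_h=zp_{E_i},\quad p_v=p_{F_i},\quad p_w=E_u(p_{E_u}-p_{E_i}),\quad p_\xi=p_w+F_up_{F_u}.
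$$
Since $\pi\geq0$,
\begin{equation}\label{eq:signs}
p_h\leq0,\qquad p_v\leq0,\qquad 0\leq p_w\leq p_\xi .
\end{equation}
With $P=(p_h,p_v,p_w)$, the adjoint equations read
$$
-P'=Df_0(x)^\top P+p_\xi be^we_w+O(\ep|P|),\qquad p_\xi'=O(\ep|P|).
$$
By (S), \eqref{eq:eps} and Gronwall's lemma, their backward propagator is bounded.

Normalize for the moment by $|P(T)|+p_\xi(T)=1$. Then $p_\xi=p_\xi(T)+O(e^{-\gamma t})$. By (S), $|P|+p_\xi\leq M(p_\xi(T)+e^{-\gamma T})$ at time $T/2$, hence on $[0,T/2]$. Since $u$ is not zero on $[0,\tau]$, \eqref{eq:pmp} gives
$$
\lambda\leq M\big(p_\xi(T)+e^{-\gamma T}\big).
$$
Suppose that $p_\xi(T)$ is below a sufficiently small constant. By \eqref{eq:signs}, $\pi_3(T)+\pi_4(T)\geq1/2$. By \eqref{eq:pi}, $\pi_4\geq\gamma>\lambda$ on $[T-2,T-1]$, so $u=\bU$ there. Lemma \ref{lem:decay}(b) then gives $\pi_3(T)=\pi_4(T)=0$, a contradiction.

Thus $p_\xi(T)\geq\gamma$, and we may renormalize so that
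$$
p_\xi(T)=1,\qquad |P|+\lambda\leq M,\qquad p_\xi=1+O(e^{-\gamma t}).
$$

\paragraph{The turnpike.}
Let $c$ maximize $\mu(c)-\lambda c$ on $[0,\bU]$. Put
$$
P_c=\big(-D\mu'(c)/k,\,-\mu'(c),\,\alpha\big),\qquad H_0(x,P)=P\cdot f_0(x)+be^w-d .
$$
A direct computation gives $\partial_xH_0(x_c,P_c)=0$. Up to terms affine in $x$,
$$
H_0(x,P)=-p_h\,ae^h-p_v\,be^{-h}+p_w\sigma\beta e^{-h-w}+(1-p_w)be^w .
$$
By \eqref{eq:signs}, $H_0(\cdot,P(t))$ is convex up to an error $O(e^{-\gamma t})$. The function $H_0(\cdot,P_c)$ is uniformly convex in $(h,w)$ on bounded sets.

Write $\hat x=x-x_c$, $\hat P=P-P_c$, $I=\hat P\cdot\hat x$ and $\mathcal E=\hat h^2+\hat w^2$. Then
\begin{align*}
I'={}&-\big[H_0(x_c,P)-H_0(x,P)+\partial_xH_0(x,P)\cdot\hat x\big]\\
&-\big[H_0(x,P_c)-H_0(x_c,P_c)\big]+\hat p_v(u-c)+O(e^{-\gamma t}).
\end{align*}
The values $u$ and $c$ minimize over $[0,\bU]$ the linear functions with slopes $\lambda+p_v$ and $\lambda-\mu'(c)$ respectively. So $\hat p_v(u-c)\leq0$, and
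\begin{equation}\label{eq:I}
I'\leq-\gamma\mathcal E+Me^{-\gamma t}.
\end{equation}

Since $\partial_xH_0$ does not depend on $v$,
$$
-\hat P'=Df_0(x)^\top\hat P+O(\sqrt{\mathcal E}+e^{-\gamma t}).
$$
Also $k\hat v=\hat h'+O(|\hat h|+\ep)$. It follows that
\begin{equation}\label{eq:I2}
I=k^{-1}(\hat p_v\hat h)'+O(\mathcal E+|\hat P|^2+e^{-\gamma t}).
\end{equation}
Fix $t_0\in[0,T]$ and let $\omega(t)=1/\cosh\kappa(t-t_0)$, with $\kappa>0$ small. Then $|\omega'|+|\omega''|\leq2\kappa\omega$. Put $\omega_0=\omega(0)+\omega(T)$. By (S), Duhamel's formula and Jensen's inequality,
$$
\int_0^T\omega|\hat P|^2\leq M\int_0^T\omega\mathcal E+M\omega_0,
$$
with $M$ independent of $\kappa$. Multiply \eqref{eq:I} by $\omega$, integrate by parts, insert \eqref{eq:I2} and integrate by parts again. We obtain
$$
\gamma\int_0^T\omega\mathcal E\leq M\kappa\int_0^T\omega\mathcal E+M\omega_0 .
$$
For a fixed small $\kappa$, this gives $\int_0^T\omega(\mathcal E+|\hat P|^2)\leq M\omega_0$. The functions $\hat x$ and $\hat P$ are uniformly Lipschitz. Hence $\hat h,\hat w,\hat P$ are $O(\omega_0^{1/3})$ near $t_0$. Averaging $k\hat v=\hat h'+O(|\hat h|+\ep)$ over a short interval bounds $\hat v(t_0)$ by a power of $\omega_0$ as well. So, for some $\gamma_0>0$,
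\begin{equation}\label{eq:turnpike}
|\hat x|+|\hat P|+|p_\xi-1|+\ep\leq M\varpi,\qquad \varpi(t):=e^{-\gamma_0t}+e^{-\gamma_0(T-t)} .
\end{equation}
In particular $v'=u-c+O(\varpi)$. Integrating and using $\int_0^Tu=C$ proves Theorem \ref{th:turnpike}(ii).

\paragraph{The initial push.}
The minimized Hamiltonian $p\cdot f(X)+\bU\min(\psi,0)$ is constant in time. At $t=0$ it equals $\bU\min(\psi(0),0)$, because $f(X_W)=0$. At $t=T/2$ it equals $\lambda c-\mu(c)+O(e^{-\gamma T})$, by \eqref{eq:turnpike}. Since $\mu(c)-\lambda c\geq\mu(0)$, we get $\psi(0)\leq-\gamma$. As $\psi$ is uniformly Lipschitz, this completes the proof of Theorem \ref{th:threshold}(ii). \qed

\section{Proof of Theorem \ref{th:cascade}(i)}\label{app:singular}

Apply Theorem \ref{th:turnpike} with $C_0=C_1+1$, and take $C_2=\max(C_0,2,2M)$ with its constant $M$. Then
$$
1/T\leq C/(2T)\leq c\leq\bU-\gamma,\qquad \lambda=\mu'(c)\geq\gamma .
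$$
Since $\xi'=-\mu(c)+O(\varpi)$, we have $\int_t^T\ep\leq M\ep(t)$. Hence $p_\xi=1+O(\ep)$.

\paragraph{The limiting extremal system.}
Where $p_w>0$, we use the variables $Z=(h,v,m,j,\psi,\chi)$, with
$$
m=\sigma\beta e^{-w}p_w,\qquad j=2p_w-1,\qquad \chi=-kp_h-D\lambda .
$$
For $\ep=0$ and $p_\xi=1$, the state and adjoint equations become
\begin{equation}\label{eq:L}
\left\{\begin{aligned}
h'&=kv-a(e^h-1), & v'&=b(1-e^{-h})-Dv+u,\\
m'&=\Delta m+Bj, & j'&=2me^{-h}-\frac{B(1-j^2)}{2m},\\
\psi'&=D\psi+\chi, & \chi'&=ae^h(\chi+D\lambda)-ke^{-h}\big(b(\lambda-\psi)+m\big).
\end{aligned}\right.
\end{equation}
We write this as $Z'=\mathcal F(Z)+ue_v$. Where $p_w\geq\gamma$, the true extremal solves \eqref{eq:L} up to $O(\ep)$. The point $Z_c$ corresponding to $(x_c,P_c)$ is an equilibrium for $u=c$, and $\psi=\chi=0$ at $Z_c$.

Define $g_0=\psi$ and $g_{l+1}=\mathcal F\cdot\nabla g_l$ for $l=0,1,2$. The functions $g_0,g_1,g_2$ do not depend on $v$. The function $g_3$ is affine in $v$, with slope
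$$
A=k\,\partial_hg_2=k\Big(ae^h(\chi+D\lambda)+ke^{-h}\big(b(\lambda-\psi)+m\big)\Big).
$$
By \eqref{eq:signs}, $\chi+D\lambda\geq0$ and $\psi\leq\lambda$, so $A\geq\gamma$ where $m\geq\gamma$. Write $g_3=Ay$, with $y=v-v_*(h,m,j,\psi,\chi)$, and put $S=-\mathcal F\cdot\nabla g_3/A$. Along the extremal,
\begin{equation}\label{eq:jet}
g_l'=g_{l+1}+O(\ep)\quad(l=0,1,2),\qquad g_3'=A\big(u-S(Z)\big)+O(\ep).
\end{equation}
At $Z_c$, all the $g_l$ vanish and $S=c$.

\paragraph{A normal form.}
We work on $\mathcal I=[\Lambda\log T,\,T-\Lambda\log T]$, with $\Lambda$ chosen so that $\varpi\leq T^{-10}$ there. The variables $Y=(h,m,j,\psi,\chi,\ep,p_\xi)$ solve exactly a smooth system $Y'=V(Y,v)$, and $V=O(\varpi)$ along the extremal. We use three features of $V$, all read off from \eqref{eq:log}.
\begin{itemize}
\item The $\ep$- and $p_\xi$-components are $\ep$ times smooth functions. The $h$-, $\psi$- and $\chi$-components differ from those of \eqref{eq:L} by $\ep$ times smooth functions.
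\item $\partial_vV=ke_h+O(\ep)$.
\item The $\psi$-component is
$$
D\psi+\chi+\ep\,\frac{s_h\beta(\ep p_h+p_we^{-h-w})}{(\ep+v)^2}.
$$
Its $v$-derivative is $-\ep$ times a smooth function, which is at least $\gamma$ near $Z_c$ for small $\ep$.
\end{itemize}

Let $W(Y)=V(Y,v_*)$, and set
$$
\Phi_0=\psi,\quad \Phi_1=W\cdot\nabla\Phi_0,\quad \Phi_2=W\cdot\nabla\Phi_1,\quad \Phi_3=V\cdot\nabla\Phi_2 .
$$
For $l=1,2$, the difference $\Phi_l-g_l$ is $\ep$ times a smooth function of $Y$. In particular $\partial_h\Phi_1=O(\ep)$. Along the extremal, $\Phi_3=Ay+O(\ep)$ and $\partial_v\Phi_3=A+O(\ep)$. Writing $V-W$ as an integral of $\partial_vV$, we find a smooth function $\Theta(Y,v)\geq\gamma$ such that
\begin{equation}\label{eq:normal}
\begin{aligned}
\Phi_0'&=\Phi_1-\ep\Theta y, & \Phi_1'&=\Phi_2+O(\ep|y|),\\
\Phi_2'&=\Phi_3=Ay+O(\ep), & \Phi_3'&=A(u-c)+O(\varpi).
\end{aligned}
\end{equation}
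Moreover $y'=u-c+O(\varpi)$, and $y$ and all the $\Phi_l$ are $O(\varpi)$.

\paragraph{An energy estimate.}
Set
$$
Q=\Phi_0\Phi_3-\Phi_1\Phi_2-T^2\Phi_0\Phi_1,\qquad
\mathcal D=\frac{|\Phi_0|}{T}+T^2\Phi_1^2+\Phi_2^2+\ep y^2 .
$$
Since $\varpi\leq T^{-10}$, we have $|Q|\leq\mathcal D/T$. By \eqref{eq:normal},
\begin{align*}
Q'={}&A\Phi_0(u-c)-\ep\Theta y\Phi_3-\Phi_2^2-T^2\Phi_1^2\\
&+O\big(T^2\varpi|\Phi_0|+\ep|y\Phi_2|+T^2\ep|y\Phi_1|\big).
\end{align*}
By \eqref{eq:pmp}, $\Phi_0(u-c)\leq-|\Phi_0|/T$. Also $-\ep\Theta y\Phi_3\leq-\gamma\ep y^2+M\ep^3$. The remainder is at most $M(T^3\varpi+T\sqrt\ep)\mathcal D=o(\mathcal D)$. Hence
\begin{equation}\label{eq:Q}
Q'\leq-\gamma\mathcal D+M\ep^3\leq-\gamma T|Q|+M\ep^3 .
\end{equation}
Integrate \eqref{eq:Q} forward to bound $Q$ from above, and backward to bound it from below. Since $|\ep'|\leq M\ep$, we get
$$
|Q(t)|\leq M\ep(t)^3+Me^{-\gamma T\operatorname{dist}(t,\partial\mathcal I)} .
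$$
By \eqref{eq:eps}, the last term is at most $\ep(t)^3$ when the distance exceeds $\frac12\log T$. So, for $t$ at distance at least $\log T$ from $\partial\mathcal I$, \eqref{eq:Q} gives
$$
\int_{t-1}^{t+1}\mathcal D\leq M\ep(t)^3 .
$$
On $[t-1,t+1]$ we deduce $\|\Phi_2\|_{L^2}\leq M\ep^{3/2}$, $\|\Phi_2'\|_{L^2}\leq M\ep$ and $\|\Phi_0\|_{W^{1,1}}\leq M\ep^{3/2}$. Therefore
\begin{equation}\label{eq:sup}
|\Phi_2|\leq M\ep^{5/4},\qquad |\psi|\leq M\ep^{3/2}.
\end{equation}

\paragraph{The switching function vanishes.}
Differentiating the first equation of \eqref{eq:normal} and using \eqref{eq:sup}, we obtain
\begin{equation}\label{eq:psi2}
\psi''=-\ep\Theta\big(u-c+O(\varpi^{1/4})\big).
\end{equation}
Here $\varpi^{1/4}=o(1/T)$. By \eqref{eq:pmp}, $\psi''\geq\gamma\ep/T$ wherever $\psi>0$.

Suppose that $\psi(t)>0$ at a point at distance at least $2\log T$ from $\partial\mathcal I$. Move from $t$ in a direction in which the derivative of $\psi$ is nonnegative. Then $\psi$ stays positive and convex, and it exceeds $\gamma\ep/T$ after one unit of time. This contradicts \eqref{eq:sup}, because $\sqrt\ep=o(1/T)$. The case $\psi(t)<0$ is symmetric.

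Thus $\psi\equiv0$ on $[L\log T,\,T-L\log T]$ with $L=\Lambda+2$. By \eqref{eq:psi2}, $u=c+O(\varpi^{1/4})$ there, which proves (i). \qed

\section{Proof of Theorem \ref{th:cascade}(ii)}

We first show that the singular control $S(Z)$ stays away from $0$ and $\bU$ while the extremal leaves the singular arc. We then count the sign changes of $\psi$.

\paragraph{Terminal conditions.}
By (i), $u\geq1/(2T)$ on a unit interval at distance $O(\log T)$ from $T$. By Lemma \ref{lem:decay}(b), the positive parts in $J$ vanish. Hence $p_h(T)=p_v(T)=0$, that is,
\begin{equation}\label{eq:terminal}
\psi(T)=\lambda,\qquad \chi(T)=-D\lambda .
\end{equation}
Moreover $p_w(T)=E_u(T)^2/(E_u(T)^2+F_u(T)^2)$ lies in $[\gamma,1-\gamma]$. The equation
$$
-p_w'=(1-p_w)be^w-p_w\sigma\beta e^{-h-w}+O(\ep)
$$
keeps $p_w$ in such an interval on $[T/2,T]$. On $[T/2,T]$ we thus have $m_-\leq m\leq m_+$, for two positive constants $m_\pm$, and $|j|\leq1-\gamma$. In particular \eqref{eq:jet} holds there.

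\paragraph{Singular solutions of the limiting system.}
The surface $\{g_0=\dots=g_3=0\}$ is invariant under \eqref{eq:L} with the feedback $u=S(Z)$, on which we impose no constraint. It is parametrized by $(m,j)$, with
$$
\psi=\chi=0,\qquad e^{2h}=\frac{k(m+\lambda b)}{aD\lambda},\qquad v=v_* .
$$
On it, $\Omega=\Delta^2+4Be^{-h}$ is a decreasing function of $m$. Eliminating $j$ from \eqref{eq:L} gives
\begin{equation}\label{eq:ermakov}
2mm''=(m')^2+\Omega m^2-B^2 .
\end{equation}
For $R=\sqrt m$, this reads $R''=\varphi(R):=\Omega R/4-B^2/(4R^3)$. One has $\varphi'>0$, because
$$
\Omega+2m\frac{d\Omega}{dm}=\Delta^2+4Be^{-h}\frac{\lambda b}{m+\lambda b}>0 .
$$
So the equilibrium $R_c=\sqrt{m_c}$, which corresponds to $Z_c$, is a saddle. Its unstable manifold is the graph $R'=\Psi(R)$, where
$$
\Psi(R)=\operatorname{sign}(R-R_c)\Big(2\int_{R_c}^R\varphi\Big)^{1/2}.
$$
The function $\Psi$ is smooth, with $\Psi\Psi'=\varphi$ and $\Psi'>0$. Let $\Gamma(m)$ be the point of this manifold with coordinate $m>0$, and put $U(m)=S(\Gamma(m))$. Note that $U(m_c)=c$.

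\begin{lemma}\label{lem:monotone}
Along $\Gamma$, the coordinate $j$ is an increasing function of $m$. On the interval where $j\leq1$, the function $U$ is nondecreasing.
\end{lemma}

\begin{proof}
Consider a nonconstant solution on $\Gamma$. It tends to $Z_c$ as $t\to-\infty$. Put
$$
r=\frac{m''}{m'},\qquad \zeta=\frac{m'}{2m},\qquad \nu=h'=\frac{m'}{2(m+\lambda b)} .
$$
Differentiating \eqref{eq:ermakov} gives $m'''=\tilde\Omega m'$, where $\tilde\Omega=\Omega-Be^{-h}m/(m+\lambda b)$. So
$$
r'=\tilde\Omega-r^2,\qquad \tilde\Omega>\Delta^2,\qquad \tfrac34\Omega\leq\tilde\Omega\leq\Omega .
$$
As $t\to-\infty$, $r$ tends to $\Psi'(R_c)=\tilde\Omega(m_c)^{1/2}$. Hence $r>|\Delta|$ at all times. Since $B\,dj/dm=r-\Delta$, the first claim follows.

The first line of \eqref{eq:L} gives $kU=h''+(ae^h+D)h'+kG(h)$. We also have
$$
\nu'=\nu(r-2\nu),\qquad \nu''=\nu(\tilde\Omega-6\nu r+8\nu^2),\qquad kG'(h)=aDe^h\nu/\zeta .
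$$
Therefore $k\,dU/dt=\nu\Xi$, where
$$
\Xi=\tilde\Omega-6\nu r+8\nu^2+ae^h(r-\nu)+D(r-2\nu)+aDe^h\nu/\zeta .
$$
We must show that $\Xi\geq0$. If $m<m_c$, then $\nu,\zeta<0$ and every term is positive.

Let $m>m_c$ and $j\leq1$. Then $0<\nu<\zeta$, and we have three further bounds.
\begin{itemize}
\item By \eqref{eq:ermakov}, $4\zeta(r-\zeta)=\Omega-B^2/m^2=4\varphi(R)/R$. So $r>\zeta$ and $\tilde\Omega\geq3\zeta(r-\zeta)$.
\item Since $\tilde\Omega\leq\Omega(m_c)=(a+d-2\mu(c))^2$, the equation for $r$ gives $r\leq a+d$.
\item The variable $w$, given by $be^w=B(1+j)/(2m)$, solves $w'=\sigma\beta e^{-h-w}-be^w-\Delta$ with $h>h_c$. It tends to $w_c$ as $t\to-\infty$, so $w\leq w_c$. As $j\leq1$, we get $2\zeta=\Delta+Bj/m\leq\Delta+be^{w_c}<a$.
\end{itemize}
The last bound gives $aDe^h\nu/\zeta\geq2D\nu$. Using $e^h\geq1$ and $D\geq d$, we obtain
$$
\Xi\geq3\zeta(r-\zeta)-6\nu r+8\nu^2+\max(r,2\zeta)\,(r-\nu).
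$$
If $r\geq2\zeta$, then $\zeta(r-\zeta)\geq\nu(r-\nu)$, and $\Xi\geq(r-2\nu)^2+\nu^2$. For $\zeta\leq r\leq2\zeta$, the lower bound is affine in $r$. Its values at the two ends are $2(2\nu-\zeta)^2$ and $7(\zeta-\nu)^2+\nu^2$. Hence $\Xi\geq0$ in all cases.
\end{proof}

\paragraph{The exit from the singular arc is nondegenerate.}
Let $\vartheta=(c/(2\bU))^{n_0}$, where $n_0$ is a large constant. We take $T$ large depending on $n_0$. Since $c\geq1/T$, the quantities $\varpi(T/2)$ and $\sup_{[T/2,T]}\ep$ are then $o(\vartheta)$. By \eqref{eq:turnpike} and \eqref{eq:terminal}, there is a first time $t_1\in(T/2,T)$ at which $\max_l|g_l|=\vartheta$.

\begin{lemma}\label{lem:nondeg}
If $n_0$ is large enough, then $\vartheta<S(Z(t))<\bU-\vartheta$ on $[T/2,t_1]$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $n_0$. On $[T/2,t_1]$, the bounds on $g_0,g_1,g_2,g_3$ control successively $\psi,\chi,h,v$. So $Z$ is within $O(\vartheta)$ of the point of the singular surface with the same $(m,j)$.

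Put $R=\sqrt m$ and $R_1=(\Delta m+Bj)/(2R)$. Then $R'=R_1+O(\vartheta)$ and $R_1'=\varphi(R)+O(\vartheta)$. Hence
$$
\big(R_1-\Psi(R)\big)'=-\Psi'(R)\big(R_1-\Psi(R)\big)+O(\vartheta),\qquad \Psi'(R)\geq\gamma .
$$
Since $R_1-\Psi(R)=O(\vartheta)$ at time $T/2$, we get $Z=\Gamma(m)+O(\vartheta)$ on $[T/2,t_1]$.

Suppose that, at some $t_2\in[T/2,t_1]$, either $S(Z)\leq\vartheta$ (case $+$) or $S(Z)\geq\bU-\vartheta$ (case $-$). Then $|S(Z(t_2))-c|\geq\gamma c$. By \eqref{eq:turnpike},
\begin{equation}\label{eq:time}
T-t_2\leq M\log(2\bU/c).
\end{equation}
Let $Z^s$ be the solution of \eqref{eq:L} on $\Gamma$ with $Z^s(t_2)=\Gamma(m(t_2))$, and let $u^s=U(m^s)$ be its control. Follow it on $[t_2,T]$ for as long as
\begin{equation}\label{eq:box}
m_-/2\leq m^s\leq2m_+,\qquad |j^s|\leq1 .
\end{equation}

We apply Lemma \ref{lem:monotone}. In case $+$, we have $u^s(t_2)\leq M\vartheta<c$, so $m^s(t_2)<m_c$, and $m^s,j^s,u^s$ are nonincreasing. In case $-$, we have $u^s(t_2)\geq\bU-M\vartheta>c$, and these three functions are nondecreasing. Since $0\leq u\leq\bU$, in both cases
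$$
\pm(u-u^s)\geq-M\vartheta .
$$

Now \eqref{eq:L} is cooperative in the variables $(h,v,-m,-j,\psi,\chi)$ on the convex set
$$
\{m>0,\ |j|\leq1,\ \psi\leq\lambda,\ \chi\geq-D\lambda\},
$$
which contains $Z$ and $Z^s$. The vector
$$
\pm\big(h-h^s,\ v-v^s,\ m^s-m,\ j^s-j,\ \psi,\ \chi\big)
$$
therefore solves a linear cooperative system with bounded coefficients. Its initial value and its source are at least $-M\vartheta$ in each component. By \eqref{eq:time}, each of its components is at least
$$
-M\vartheta e^{M(T-t_2)}\geq-\big(c/(2\bU)\big)^{n_0-M}\geq-2^{M-n_0}.
$$
For large $n_0$, this bound and the monotonicity of $m^s,j^s$ keep the inequalities \eqref{eq:box} strict. So the comparison holds up to time $T$. It gives $\chi(T)\geq-2^{M-n_0}$ in case $+$, and $\psi(T)\leq2^{M-n_0}$ in case $-$. Both contradict \eqref{eq:terminal}.
\end{proof}

\paragraph{Counting the sign changes.}
The next lemma is a quantitative form of Fuller's mechanism that tolerates small errors. For functions $g_0,\dots,g_3$, put $\rho=\max_l|g_l|^{1/(4-l)}$.

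\begin{lemma}\label{lem:count}
There is an absolute constant $K_0\geq2$ with the following property. Let $0<\theta\leq1$ and $r>0$. Let $g_0,\dots,g_3$ be Lipschitz on $[s_0,s_1]$ and satisfy, almost everywhere,
$$
|g_l'-g_{l+1}|\leq\frac{\theta^2r^{3-l}}{K_0}\quad(l=0,1,2),\qquad |g_3'|\leq1,\qquad g_0\,g_3'\leq-\theta|g_0| .
$$
If $\rho(s_0)=r$, $\rho\geq r$ on $[s_0,s_1]$ and $\rho(s_1)\geq K_0r/\theta$, then $g_0$ takes both strict signs on $[s_0,s_1]$.
\end{lemma}

\begin{proof}
Replacing $g_l(t)$ by $r^{l-4}g_l(s_0+rt)$, we may assume that $r=1$ and $s_0=0$. In this proof $M$ is an absolute constant, and $e=\theta^2/K_0$. Integration gives $\rho(t)\leq M(1+t)$, so $s_1\geq K_0/(M\theta)-1$.

Suppose that $g_0\geq0$; the case $g_0\leq0$ is symmetric. At almost every zero $t_*$ of $g_0$ we have $g_0'=0$, hence $|g_1|\leq e$. Since $\rho\geq1$, this forces $\max(|g_2|,|g_3|)\geq1$ at $t_*$.

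Consider an interval of length at most $1/4$ that contains such a point. If $|g_3(t_*)|\geq1$, then $g_2'$ has constant sign and $|g_2'|\geq1/2$ on this interval. Otherwise $|g_2|\geq1/2$ on it. In both cases, the primitive of $g_2$ that agrees with $g_1$ at $t_*$ lies in $[-2e,2e]$ only on a set of measure at most $M\sqrt e$. This primitive is within $e$ of $g_1$, so the set contains almost all zeros of $g_0$ in the interval.

The zeros of $g_0$ in $[0,t]$ thus have measure at most $M\sqrt e\,(1+t)$. Elsewhere $g_3'\leq-\theta$. For large $K_0$, we deduce
$$
g_3(t)\leq1-\theta t+2M\sqrt e\,(1+t)\leq2-\theta t/2 .
$$
Three integrations give $g_0(t)\leq M(1+t^3)-\theta t^4/48$. This is negative at $t=M'/\theta$, for an absolute constant $M'$. That time is less than $s_1$ if $K_0$ is large, a contradiction.
\end{proof}

Fix $n_0$ as in Lemma \ref{lem:nondeg}. Divide the functions $g_l$ of \eqref{eq:jet} by a common constant $M\geq1$, so that $|g_3'|\leq1$. By \eqref{eq:pmp}, \eqref{eq:jet} and Lemma \ref{lem:nondeg}, on $[T/2,t_1]$ we have
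$$
g_0\,g_3'\leq-\theta|g_0|\quad\text{with }\theta=\gamma\vartheta,\qquad |g_l'-g_{l+1}|\leq e^{-\gamma_1T}
$$
for some $\gamma_1>0$. Moreover $\gamma\vartheta\leq\rho(t_1)\leq1$. Choose $\gamma_2\leq\gamma_1/4$ so small that $\rho(T/2)<e^{-\gamma_2T}$, which is possible by \eqref{eq:turnpike}. Put
$$
r_n=e^{-\gamma_2T}(K_0/\theta)^n,\qquad n\geq0 .
$$
Since $\theta\geq T^{-M}$, the error bounds required in Lemma \ref{lem:count} hold for every $r=r_n\leq1$.

For each $n$ with $r_{n+1}\leq\rho(t_1)$, let $s_1$ be the first time after $T/2$ at which $\rho=r_{n+1}$. Let $s_0$ be the last earlier time at which $\rho=r_n$. These intervals $[s_0,s_1]$ follow one another, and by Lemma \ref{lem:count} the function $\psi$ takes both strict signs on each. Their number is at least
$$
\frac{\gamma_2T-\log(M/\vartheta)}{\log(K_0/\theta)}-1\ \geq\ \frac{\gamma T}{\log(2\bU/c)}\ \geq\ \frac{\gamma T}{\log(4\bU T/C)} .
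$$
Select alternately a point where $\psi<0$ and a point where $\psi>0$ in these successive intervals. By (i), all these points lie in $[T-L\log T,\,T]$. By continuity of $\psi$ and \eqref{eq:pmp}, the control equals $\bU$ near the former and $0$ near the latter. This completes the proof. \qed

\end{document}
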